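# A short proof of global convergence for a family of hybrid three-term conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Liao, Yin and Jian introduced a family of hybrid three-term conjugate gradient methods in which an arbitrary conjugate parameter is truncated by the Dai–Yuan parameter. They proved that $\liminf_{k\to\infty}\|g_k\|=0$ under the weak Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous in a neighborhood of it. In this paper, a shorter, self-contained proof of this theorem is given. A lower bound for $-g_k^Td_k$ and an upper bound for $\|d_k+g_k\|$ turn out to have the same two weights, so they can be compared term by term. This removes the three-case analysis of the conjugate parameter, the expansion of the three-term square and the upper bound on the gradients. The bounded level set is needed only to make the objective function bounded below. The argument also gives $\min_{k\le N}\|g_k\|^2=O(1/\ln N)$ under the same assumptions.

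**Keywords** Hybrid three-term conjugate gradient method · Dai–Yuan parameter · Descent property · Global convergence · Weak Wolfe line search

**Mathematics Subject Classification (2010)** 49M37 · 65K10 · 90C30

## 1 Introduction

Consider the unconstrained optimization problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is continuously differentiable with gradient $g$. A conjugate gradient method (CGM) for (1) produces the iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{2}$$

Here $g_k:=g(x_k)$, $\alpha_k>0$ is the step-length and $\beta_k$ is the conjugate parameter. The Hestenes–Stiefel [1] and Dai–Yuan [2] parameters are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},$$

where $y_{k-1}:=g_k-g_{k-1}$ and $\|\cdot\|$ is the Euclidean norm.

Dai and Yuan established descent and global convergence under the weak Wolfe line search, first for $\beta_k^{\rm DY}$ [2] and then for hybrids such as $\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}$ [3]. Narushima and Yabe [4] obtained results of this kind for a memory gradient method, which uses several earlier directions. Recently, Lucambio Pérez and Prudente [5] analyzed two-term Fletcher–Reeves and Dai–Yuan methods for vector optimization without assuming bounded level sets.

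Jiang et al. [6] combined the Dai–Yuan truncation with a third term along $g_{k-1}$. They obtained a family of hybrid three-term CGMs (FHTTCGMs) and applied it to image restoration. Their main theorem [6, Theorem 1] states that every member of the family is globally convergent, if the initial level set is bounded and the gradient is Lipschitz continuous near it. We know of no proof of this theorem other than the original one, most of which is spent on the cross terms that the third term creates.

This paper shows that those cross terms need not be computed. Its contributions are as follows.

- The descent property follows from one chain of inequalities, valid for every conjugate parameter and every line search.
- The theorem of [6] is proved in full by a short induction. Every auxiliary fact is proved here, including the line search estimate.
- The proof needs only the weak Wolfe line search, a Lipschitz gradient on the initial level set and a lower bound on $f$. Under these assumptions it yields an explicit bound on $\min_{k\le N}\|g_k\|$.
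- Under the same assumptions, the proof extends to arbitrary convex weights and to any third vector that is not an ascent direction and has norm at most a fixed multiple of $\|g_k\|$.

Section 2 explains the idea and recalls the algorithm. Section 3 contains the complete proof. Section 4 compares it with the original proof and gives the extension, and Section 5 concludes.

## 2 Motivation and algorithm

Throughout the paper, we write

$$\tau_k:=-g_k^Td_k,$$

so that $d_k$ is a descent direction exactly when $\tau_k>0$.

For the two-term method (2), Dai and Yuan [2, 3] showed that $\|d_k\|^2/\tau_k^2$ grows at most linearly in $k$ while the gradients stay away from zero. Their argument uses two facts. The first is $|\beta_k|\le\tau_k/\tau_{k-1}$, which controls the vector $d_k+g_k=\beta_kd_{k-1}$. The second is the inequality

$$\|d_k\|^2=\|d_k+g_k\|^2+2\tau_k-\|g_k\|^2\le\|d_k+g_k\|^2+\frac{\tau_k^2}{\|g_k\|^2}. \tag{3}$$

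It holds for any $d_k$ whenever $g_k\neq0$, because $(\|g_k\|-\tau_k/\|g_k\|)^2\ge0$. Linear growth is then incompatible with the line search estimate of Zoutendijk [7] and Wolfe [8]. We keep this outline.

The search direction of Jiang et al. [6] is

$$d_1=-g_1,\qquad d_k=-g_k+(1-\lambda_k)\beta_k^{\rm new}d_{k-1}+\lambda_k\theta_kg_{k-1}\quad(k\ge2), \tag{4}$$

$$\beta_k^{\rm new}=\max\{0,\min\{\beta_k,\beta_k^{\rm DY}\}\},\qquad \lambda_k=\frac{|g_k^Td_{k-1}|}{\|g_k\|\|d_{k-1}\|},\qquad \theta_k=-\eta\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}, \tag{5}$$

where $\beta_k$ is an arbitrary real number and $0<\eta<1$. With the abbreviations

$$b_k:=(1-\lambda_k)\beta_k^{\rm new},\qquad z_k:=\theta_kg_{k-1},$$

formula (4) reads

$$d_k+g_k=b_kd_{k-1}+\lambda_kz_k. \tag{6}$$

The convergence proof in [6] relies on the estimate $b_k\le\tau_k/\tau_{k-1}$, which says nothing about $\lambda_kz_k$. However, the factor $1-\lambda_k$ in $b_k$ leaves a surplus $\lambda_k\|g_k\|^2$ in $\tau_k$. This surplus is visible in [6, Eq. (11)], but it is dropped before the convergence proof. Our observation is that it absorbs the third term, so that the triangle inequality can be applied to (6) before anything is squared. Estimating several memory terms together is in the spirit of [4], and we claim no priority for that general device.

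The algorithm is the following.

---

**Algorithm 1** (FHTTCGMs [6])

**Step 0.** Choose $x_1\in R^n$, $0<\eta<1$, $0<\delta<\sigma<1$ and a tolerance $\varepsilon\ge0$. Put $d_1=-g_1$ and $k=1$.

**Step 1.** Terminate if $\|g_k\|\le\varepsilon$.

**Step 2.** Find $\alpha_k>0$ satisfying the weak Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k\tau_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge-\sigma\tau_k. \tag{7}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$. Select any $\beta_{k+1}$ and, if $g_{k+1}\ne0$, form $d_{k+1}$ from (4) and (5).

**Step 4.** Increase $k$ by one and return to Step 1.

---

As in [6], convergence concerns runs that do not terminate, so we assume that $g_k\ne0$ for all $k$. Once $\tau_{k-1}>0$ is known, we have $d_{k-1}\ne0$, and (7) gives $d_{k-1}^Ty_{k-1}\ge(1-\sigma)\tau_{k-1}>0$. Hence the induction in Lemma 1 below also shows that (5) is well defined. If another line search produces $d_{k-1}^Ty_{k-1}=0$, we take $\beta_k^{\rm new}=0$.

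## 3 The descent property and global convergence

Only the following consequences of (5) are used. For $k\ge2$,

$$0\le\lambda_k\le1,\qquad b_k\ge0,\qquad b_k\,d_{k-1}^Ty_{k-1}\le(1-\lambda_k)\|g_k\|^2, \tag{8}$$

$$g_k^Tz_k\le0,\qquad \|z_k\|\le\|g_k\|. \tag{9}$$

The range of $\lambda_k$ comes from the Cauchy–Schwarz inequality. The rest of (8) holds because either $\beta_k^{\rm new}=0$ or $0<\beta_k^{\rm new}\le\beta_k^{\rm DY}$, and the latter forces $d_{k-1}^Ty_{k-1}>0$. Relation (9) holds because $z_k$ is $-\eta$ times the orthogonal projection of $g_k$ onto the line spanned by $g_{k-1}$.

The first lemma gives the descent property, together with two bounds that have the same weights $b_k$ and $\lambda_k$.

**Lemma 1** *Let $\{d_k\}$ be given by (4) and (5), with arbitrary step-lengths. Then $\tau_k>0$ for all $k\ge1$, and for all $k\ge2$,*

$$\tau_k\ge b_k\tau_{k-1}+\lambda_k\|g_k\|^2, \tag{10}$$

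$$\|d_k+g_k\|\le b_k\|d_{k-1}\|+\lambda_k\|g_k\|. \tag{11}$$

*Proof* We have $\tau_1=\|g_1\|^2>0$. Let $k\ge2$ and $\tau_{k-1}>0$. Since $g_k^Td_{k-1}=d_{k-1}^Ty_{k-1}-\tau_{k-1}$, relations (6), (8) and (9) give

$$\tau_k=\|g_k\|^2-b_kd_{k-1}^Ty_{k-1}+b_k\tau_{k-1}-\lambda_kg_k^Tz_k\ \ge\ \lambda_k\|g_k\|^2+b_k\tau_{k-1}.$$

This is (10). The right-hand side is positive unless $b_k=\lambda_k=0$, and in that case $d_k=-g_k$. Thus $\tau_k>0$. Finally, (11) follows from (6) and (9) by the triangle inequality. □

The assumptions of [6] are the following.

**A1** The level set $\Lambda=\{x\in R^n\mid f(x)\le f(x_1)\}$ is bounded.

**A2** There are a neighborhood $U$ of $\Lambda$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in U$.

Put $f_*:=\inf_{x\in\Lambda}f(x)$. Under A1 the set $\Lambda$ is compact, so $f_*>-\infty$. We make no other use of A1.

The second lemma is the classical estimate behind the Zoutendijk condition [7, 8], with its usual proof.

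**Lemma 2** *Let $\{x_k\}$ be generated by Algorithm 1, and let A2 hold. Then $x_k\in\Lambda$ and*

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)}{L}\,\frac{\tau_k^2}{\|d_k\|^2},\qquad k\ge1. \tag{12}$$

*Proof* By Lemma 1 and the first condition in (7), $\{f(x_k)\}$ decreases, so all iterates lie in $\Lambda$. The second condition and A2 give $(1-\sigma)\tau_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Inserting this lower bound for $\alpha_k$ into the first condition yields (12). □

We can now prove the main theorem.

**Theorem 1** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Suppose that A2 holds and $f_*>-\infty$, which is the case under A1–A2. Then, for every $N\ge1$,*

$$\min_{1\le k\le N}\|g_k\|^2\le\frac{L\,(f(x_1)-f_*)}{\delta(1-\sigma)\ln(N+1)}. \tag{13}$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Fix $N$ and let $\gamma:=\min_{1\le k\le N}\|g_k\|>0$. We show by induction that

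$$\gamma\|d_k\|\le\sqrt{k}\,\tau_k,\qquad 1\le k\le N. \tag{14}$$

For $k=1$, this says $\gamma\|g_1\|\le\|g_1\|^2$. Let $2\le k\le N$. Using (11), the induction hypothesis, $\gamma\le\|g_k\|$ and then (10), we get

$$\gamma\|d_k+g_k\|\le\sqrt{k-1}\,b_k\tau_{k-1}+\lambda_k\|g_k\|^2\le\sqrt{k-1}\,\tau_k.$$

Hence (3) gives $\gamma^2\|d_k\|^2\le(k-1)\tau_k^2+\tau_k^2=k\tau_k^2$, which is (14).

Summing (12) over $k=1,\dots,N$ and using (14), we obtain

$$f(x_1)-f_*\ge\frac{\delta(1-\sigma)}{L}\sum_{k=1}^N\frac{\gamma^2}{k}\ge\frac{\delta(1-\sigma)}{L}\,\gamma^2\ln(N+1).$$

This proves (13). Therefore $\inf_k\|g_k\|=0$, and since no $g_k$ vanishes, $\liminf_{k\to\infty}\|g_k\|=0$. □

## 4 Comparison and extension

### 4.1 Comparison with the original proof

Theorem 1 contains [6, Theorem 1]. Lemma 1 contains [6, Lemma 1], since (10) implies $0\le b_k\le\tau_k/\tau_{k-1}$. The two arguments are compared in Table 1, where $\gamma$ and $\tilde\gamma$ denote lower and upper bounds for the gradient norms.

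**Table 1** Ingredients of the two proofs

| Ingredient | Proof in [6] | Section 3 |
|---|---|---|
| Descent | Three cases for $\beta_k^{\rm new}$, with subcases for $\lambda_k$ | One chain of inequalities |
| Third term | Expansion of a three-term square, an identity for $g_{k-1}^Td_k$, and cross-term estimates | Triangle inequality |
| Upper bound $\tilde\gamma$ | Required | Not used |
| Auxiliary constants | $P=1+\eta\tilde\gamma^2/\gamma^2$ and $Q=1-\eta^2$ | None |
| Lower bound for $\tau_k^2/\lVert d_k\rVert^2$ | $Q\gamma^2/(P^2k)$ | $\gamma^2/k$ |
| Zoutendijk estimate | Cited | Proved |

The bound $\gamma^2/k$ is the one that the argument of [2] gives for the two-term Dai–Yuan method. Thus the third term costs nothing in this estimate.

The rate (13) is slow, and we do not claim that it is sharp. Polynomial complexity bounds are known for restarted CGMs that enforce sufficient descent and $\|d_k\|=O(\|g_k\|)$; see, for example, [9]. Algorithm 1 has no such restart.

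### 4.2 More general third terms

The formulas for $\lambda_k$ and $\theta_k$ entered the proof only through (8) and (9). This leads to the following extension.

**Theorem 2** *Suppose that A2 holds and $f_*>-\infty$, and let $M\ge1$. Let $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies (7) and $g_k\neq0$ for all $k$. Let $d_1=-g_1$ and, for $k\ge2$,*

$$d_k=-g_k+(1-\lambda_k)\bar\beta_kd_{k-1}+\lambda_kz_k,$$

*where $\lambda_k$, $\bar\beta_k$ and $z_k$ are arbitrary subject to*

$$0\le\lambda_k\le1,\qquad 0\le\bar\beta_k\le\beta_k^{\rm DY},\qquad g_k^Tz_k\le0,\qquad \|z_k\|\le M\|g_k\|.$$

*Then every $d_k$ is a descent direction, (13) holds with its right-hand side multiplied by $M^2$, and $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Put $b_k=(1-\lambda_k)\bar\beta_k$. Relations (6) and (8) hold, and $g_k^Tz_k\le0$. So the proofs of $\tau_k>0$, (10) and (12) are unchanged, while the last term of (11) acquires the factor $M$.

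With $N$ and $\gamma$ as before, we claim that $\gamma\|d_k\|\le M\sqrt k\,\tau_k$ for $k\le N$. This is clear for $k=1$. If it holds for $k-1$, then

$$\gamma\|d_k+g_k\|\le M\sqrt{k-1}\,b_k\tau_{k-1}+M\lambda_k\|g_k\|^2\le M\sqrt{k-1}\,\tau_k.$$

By (3), $\gamma^2\|d_k\|^2\le\big(M^2(k-1)+1\big)\tau_k^2\le M^2k\,\tau_k^2$, which proves the claim. Summing (12) as in Theorem 1 completes the proof. □

For example, one may take $z_k=-\eta\,(g_k^Tp_k/\|p_k\|^2)\,p_k$ with any fixed $\eta\ge0$ and any nonzero vectors $p_k$, and put $M=\max\{1,\eta\}$. The choice $p_k=g_{k-1}$ shows that the restriction $\eta<1$ in Algorithm 1 is not needed for convergence.

## 5 Conclusions

We have given a short, self-contained proof of the convergence theorem of Jiang, Liao, Yin and Jian. The descent bound (10) and the length bound (11) have the same weights, and comparing them term by term lets the Dai–Yuan argument pass to the three-term direction with no loss. Under the weak Wolfe line search, for an objective function that is bounded below and has a Lipschitz gradient near the initial level set, the proof also gives an explicit logarithmic rate and covers a wider class of third terms. The algorithm is unchanged, and we refer to [6] for its numerical performance.
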